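# Iterative Learning of Simple External Contextual Languages without Padding: Two and Three Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becerra-Bonache, Case, Jain and Stephan proved that the simple external contextual languages with $q$ contexts can be iteratively learnt in a class-preserving one-one hypothesis space if $q=1$, and cannot if $q\geq4$. They left $q=2$ and $q=3$ open. The case $q=2$ is settled here for every dimension and every alphabet: the class is learnable if and only if the alphabet has at least two letters. On the way, the inclusion problem for two contexts is shown to be decidable. For $q=3$, dimension at least two and at least eight letters, a learner recursive in the halting problem is constructed. Hence, for these dimensions and alphabets, four is the least number of contexts for which the memory restriction alone prevents learning.

## 1 Introduction

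Suppose that the words of an unknown language are presented one at a time to a learner, which answers each word with a conjecture and has to settle on a correct one. This is Gold's model of learning in the limit [6]. The learner is *iterative* [12, 17] if it computes each conjecture from the preceding conjecture and the newest word only. Such a learner may still remember old data by *padding*, that is, by choosing among different names for the same language. To prevent this, one can require a hypothesis space which names each language of the class exactly once and names nothing else. We call an iterative learner with such a hypothesis space a *one-one learner*.

The present paper concerns the classes $\mathrm{SEC}_{p,q}$ of simple external contextual languages of dimension $p$ with at most $q$ contexts. They derive from the grammars of Kudlek, Martín-Vide, Mateescu and Mitrana [11] and are mildly context-sensitive for $p,q\geq2$. Becerra-Bonache and Yokomori [2] showed that they are learnable in the limit.

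Becerra-Bonache, Case, Jain and Stephan [1] gave an iterative learner for $\mathrm{SEC}_{p,q}$ which uses padding, and asked when padding can be avoided. They found a one-one learner for $q=1$ and proved that none exists for $q\geq4$ [1, Theorems 16 and 21, Remark 23]. Between these values they excluded only $q=3$ over the unary alphabet. The case $q=2$ stayed open for every alphabet; a solution for the unary alphabet, announced in their conference version, was withdrawn [1, Remark 19].

One-one hypothesis spaces have been studied in general by Jain and Stephan [8] and by Jain, Moelius and Zilles [7]. Recently Kleinberg, Mehrotra, Saberi and Velegkas [10] considered learners for finite classes which remember only their last guess. We know of no later work that closes the gap for $\mathrm{SEC}_{p,q}$.

Our main result (Theorems 7 and 12 below, in Sections 4 and 5) is that, for every $p\in\{1,2,\ldots,*\}$,

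$$\mathrm{SEC}_{p,2}\text{ has a one-one learner}\iff|\Sigma|\geq2.$$

Thus the positive result of [1] extends to two contexts over all non-unary alphabets, and the negative result extends to two contexts over the unary one. In particular, the mildly context-sensitive class $\mathrm{SEC}_{2,2}$ can be learnt without padding. A further result (Theorem 15 in Section 6) concerns three contexts. The table shows when one-one learners exist, with the new entries in bold.

| Alphabet | $q=1$ | $q=2$ | $q=3$ | $q\geq4$ |
|---|---|---|---|---|
| one letter | yes | **no** | no | no |
| two to seven letters | yes | **yes** | open | no |
| eight or more letters | yes | **yes** | **yes for $p\geq2$, with a halting oracle** | no |

We do not know whether the oracle can be removed, although we remove it for a regular subclass (Corollary 16). No polynomial time bound is claimed for our learners.

Two ideas in the constructions come from earlier work. Storing data in specially chosen *languages* of the class is the method of [1, Theorem 32], which treats a regular subclass over at least three letters. Passing through the hypotheses in an order compatible with inclusion up to finitely many words is the method of [10, Theorem 5.2], which learns finite classes up to finite errors.

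## 2 Notation and Preliminaries

The alphabet $\Sigma$ is finite and $\epsilon$ is the empty word. The Parikh vector $\Psi(x)$ lists how often each letter occurs in $x$. For a finite nonempty set $D$ of words, $\|D\|$ is the greatest length of a word in $D$. A *text* for $L$ is an infinite sequence of words and pause symbols $\#$ in which exactly the words of $L$ occur. The set of words in a finite sequence $\sigma$ is $\mathrm{ctnt}(\sigma)$, and $\diamond$ denotes concatenation of sequences.

**Definition 1 ([6, 12, 17]).** An *iterative learner* $M$ starts with the conjecture $?$ and updates its conjecture by a total recursive function of the current conjecture and the current datum. Its conjecture after $\sigma$ is $M(\sigma)$. It *learns* a class if, on every text for a member $L$, it converges to an index of $L$. It is a *one-one learner* if its hypothesis space lists exactly the members of the class, each once.

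We identify the indices used by a one-one learner with the languages they name. Whenever non-recursive update functions are allowed, this is stated.

**Definition 2 ([2]).** A *grammar* of dimension $p$ has a *base* $(x_1,\ldots,x_p)$ and finitely many *contexts* $(u_1,\ldots,u_{2p})$, all entries being words. Applying such a context to $(y_1,\ldots,y_p)$ gives $(u_1y_1u_2,\ldots,u_{2p-1}y_pu_{2p})$. The language of the grammar consists of the concatenations of all tuples obtained from the base by repeatedly applying contexts. $\mathrm{SEC}_{p,q}$ is the class of languages of grammars of dimension $p$ with at most $q$ contexts, and $p=*$ allows any dimension.

The *length* of a base or context is its total number of letters. Contexts of length $0$ are discarded, and the others are named $0,1,\ldots$. If $w$ is a word over these names, applying the contexts in the order $w$ yields a word

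$$F(w)=s_0\,h_1(w)\,s_1\cdots h_r(w)\,s_r,$$

where the $s_i$ are fixed and each $h_i$ is a morphism or an antimorphism. We call the $h_i$ *blocks*. The word $F(\epsilon)$, also called the base, is the unique shortest word of the language.

The Parikh image of the language is $\beta+\mathbb N\pi_0+\mathbb N\pi_1+\cdots$, where $\beta=\Psi(F(\epsilon))$ and the *period* $\pi_\iota$ counts the letters of context $\iota$. The *rank* of the language is the dimension of the span of its periods. A *fibre* is the set of its words with a given Parikh vector.

Suppose that there are at most two contexts. Two words either are powers of one word or form a code [13]. So each block either has all its values in some $\rho^*$ or is injective. Call the grammar *free* if some block is injective, and *commutative* otherwise. The numbers $i$ of zeros and $j$ of ones in $w$ determine the positions of the blocks in $F(w)$. Hence the $w$ with given $i,j$ yield $\binom{i+j}{i}$ different words in the free case, and one word in the commutative case. For a language of rank $2$, these sets are the fibres. Therefore its periods and its type, free or commutative, depend only on the language.

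A grammar is *$n$-small* if its base and contexts have length at most $n$. For fixed $q$ one can list the finitely many $n$-small grammars; when $p=*$, components which are empty in the base and in all contexts are omitted. A grammar generating a finite nonempty set $D$ becomes $\|D\|$-small when the contexts not used for $D$ are deleted.

We write $X(D)$ for the intersection of all languages containing $D$ in the class under consideration. The next proposition is a variant of [1, Corollary 11]; compare also Shinohara [15].

**Proposition 3.** *Let $q$ be finite and let $A$ be a nonempty recursive language. There is a finite $Z(A)\subseteq A$ such that every $L\in\mathrm{SEC}_{p,q}$ containing $Z(A)$ contains $A$. It can be computed from decision procedures for membership in $A$ and for $A\subseteq L$.*

**Proof.** Let $n_0$ be the length of a shortest word in $A$. Choose $n_{i+1}>n_i$ such that every $n_i$-small grammar which misses a word of $A$ misses one of length at most $n_{i+1}$. Let $Z(A)$ consist of the words in $A$ of length at most $n_{q+1}$.

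A grammar generating $Z(A)$ has a base of length at most $n_0$. For some $i\leq q$, it has no context with length in $(n_i,n_{i+1}]$. Deleting the contexts longer than $n_i$ gives an $n_i$-small grammar with the same words up to length $n_{i+1}$. This grammar generates all of $A$. □

## 3 Inclusion is Decidable for Two Contexts

To compute the sets $Z(L)$ we need the following theorem.

**Theorem 4.** *Given a grammar for $L$ with any number of contexts and a grammar for $L'$ with at most two contexts, one can decide whether $L\subseteq L'$.*

We first recall the tools. A relation between a word $x$ and a tuple $\mathbf n$ of numbers is *recognisable* if it is given by a Parikh automaton [9]. This is a nondeterministic finite automaton whose transitions increment counters, together with a Presburger formula $\theta$. The relation holds if some accepting run on $x$ ends with counter values $\mathbf m$ satisfying $\theta(\mathbf m,\mathbf n)$. Recognisable relations include Presburger conditions and regular conditions on $x$ with marked positions. They are effectively closed under conjunction, disjunction and existential quantification of numbers. Emptiness is decidable by Parikh's theorem [14].

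A *bounded expression* is a set $z_1^*\cdots z_m^*$, and its subsets are *bounded*. We use two standard facts.

- **(B1)** A regular language is bounded iff it has polynomial growth [5, 16]. A bounded expression containing it can then be found by search. Thus bounded regular languages are closed under taking factors and under preimages by injective morphisms or antimorphisms.
- **(B2)** For fixed words, $y_1^{k_1}\cdots y_l^{k_l}=z_1^{n_1}\cdots z_m^{n_m}$ is effectively a Presburger condition on the exponents. This follows by applying Parikh's theorem to an automaton which guesses both factorisations.

**Proof of Theorem 4.** If a language $A$ is recognisable, so is the set of derivations, in the grammar for $L$, which yield words of $A$. Indeed, an automaton reading the derivation can guess the states at the block boundaries, simulate one run per block (backwards for antimorphisms) and add up the counters. So it suffices to show that the complement of $L'$ is effectively recognisable.

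Let $F(w)=s_0h_1(w)\cdots h_r(w)s_r$ describe $L'$. By (B2), the complement of $F(W)$ is recognisable for each bounded expression $W$. This settles the commutative case, where one takes $W=0^*1^*$, omitting absent contexts.

In the free case, let $I$ be the set of indices of the injective blocks. The plan is to show that $x$ determines its derivation, apart from a bounded number of choices and from a prefix and a suffix in bounded languages.

*Constants.* Let $h=h_j$ be the first injective block. Reversing all derivations if necessary, assume that it is a morphism. Let $z$ be the longest common prefix of $h(0)^\omega$ and $h(1)^\omega$. The equations $h(\iota)z=zg(\iota)$ define the usual marked conjugate $g$ of $h$, for which $g(0)$ and $g(1)$ start with different letters.

The part of $F(w)$ in front of $h(w)$ lies in a language $P=s_0\rho_1^*s_1\cdots\rho_{j-1}^*s_{j-1}$. Let $K_0$ be the maximum of all $|h_i(\iota)|$. By (B1), some bounded expression $U$ contains every $u$ for which $h(u)$ is a factor of a word in $P\Sigma^{\leq K_0}$. Choose $K\geq K_0$ with $K\geq|h_i(u)|$ for all $i$ and all starred words $u$ of $U$.

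A *break* of $x$ is an occurrence of a factor of length $2K$ which has no period at most $K$. The number $\mathrm{br}(x)$ of breaks satisfies

$$\mathrm{br}(x)+\mathrm{br}(y)\leq\mathrm{br}(xy)\leq\mathrm{br}(x)+\mathrm{br}(y)+2K.$$

By the theorem of Fine and Wilf [13], a word with periods $k,l$ and length at least $k+l-1$ has period $\gcd(k,l)$. Applied to the overlaps of consecutive factors of length $2K$, it shows that a word without breaks is shorter than $2K$ or has a period at most $K$. Hence $\{x:\mathrm{br}(x)\leq m\}$ is regular and bounded for each $m$.

Put $e(w)=\sum_{i\in I}\mathrm{br}(h_i(w))$. For $u\in U$ and $|w_2|\leq|z|$, the word $F(uw_1w_2)$ is a product of the words $h_i(w_1)$, $i\in I$, and a bounded number of words without breaks. So one can compute $R$ with

$$\mathrm{br}(F(uw_1w_2))<e(w_1)+R\qquad(u\in U,\ |w_2|\leq|z|).\tag{1}$$

Let $R'=R+2Kr$. Let $V$ be a bounded expression containing every $v$ with $\mathrm{br}(h_i(v))\leq R'$ for some $i\in I$, and put $W=UVV$.

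*The core of a derivation.* Suppose that $x=F(w)$ with $w\notin W$. Then $w\notin V$, so $\mathrm{br}(x)>R'$. Let $t(x)$ be the length of the longest prefix of $x$ in $P$. The block $h(w)$ starts at or before position $t(x)$. Let $u$ be the shortest prefix of $w$ whose image in this block ends at or after $t(x)$, or let $u=w$ if there is none. Then $u\in U$.

By (1), more than $|z|$ letters follow $u$ in $w$. Write $w=uw_1w_2$ with $|w_2|=|z|$. Since $zg(w_1)$ is a prefix of $h(w_1w_2)$, the word $g(w_1)$ occurs in $x$ at a position $t(x)+|z|+\delta_0$ with $0\leq\delta_0\leq K_0$.

Define $c$ to be the longest word such that

$$g(c)\text{ occurs in }x\text{ at position }t(x)+|z|+\delta_0\quad\text{and}\quad e(c)\leq\mathrm{br}(x)-R.\tag{2}$$

As $g$ is marked, the words whose images occur at this position are prefixes of one another. So $c$ depends only on $x$ and $\delta_0$, and by (1) it is a proper prefix of $w_1$. Appending a letter increases $e$ by at most $2Kr$, so maximality gives $e(c)>\mathrm{br}(x)-R'$.

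Write $w=ucv$. Then $e(v)\leq\mathrm{br}(x)-e(c)<R'$, so $v\in V$. Since $w\notin W$, we have $c\notin V$. Thus each of the words $h_i(c)$, $i\in I$, has a break. Call these words $y_1,\ldots,y_k$, from left to right. They occur in a factorisation

$$x=x_0y_1x_1\cdots y_kx_k$$

and contain all but fewer than $R'$ of the breaks of $x$. Hence each gap $x_m$ has fewer than $R'$ breaks. Moreover, for some $\delta_m\leq R'$,

$$\text{the first break of }y_m\text{ is break number }\ \delta_m+\sum_{l<m}\mathrm{br}(y_l)\ \text{ of }x.\tag{3}$$

*Finitely many tests.* Fix a bounded expression $B$ containing all words with at most $R'$ breaks. For $\delta\in\{0,\ldots,R'\}^{k+1}$, say that a word $x$ *passes test $\delta$* if the following hold.

- (i) Condition (2) defines a word $c$, and (3) defines positions for the $y_m$. The intervals of length $|y_m|$ at these positions lie in $x$, in order and without overlap.
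- (ii) These intervals carry the words $y_m$.
- (iii) The remaining gaps lie in $B$. For some $u\in U$ and $v\in V$, they equal the corresponding gaps of $F(ucv)$.

A word which passes a test equals some $F(ucv)$. Together with the preceding analysis, this shows that $x\notin L'$ iff $x\notin F(W)$ and $x$ fails every test.

It remains to see that failing a test is recognisable. While scanning $g(c)$, a finite automaton can decode $c$ and produce each $y_m$ piece by piece, from the right in the case of an antimorphism. It can count the letters and breaks so produced. Maximality in (2) is checked on the two one-letter extensions of $c$. Consequently the automaton can guess and verify the endpoints of $g(c)$, the vector $\Psi(c)$, the lengths $|y_m|$ and the positions in (3), or verify that one of them is undefined. All these values are unique.

Now (i) is a Presburger condition on these values. Failure of (ii) is witnessed by one offset at which some $y_m$ differs from its interval. For (iii), either some gap is outside the regular set $B$, or one can guess exponents representing the gaps in $B$. The gaps of $F(ucv)$ are products of powers of fixed words, with exponents affine in $\Psi(c)$ and in the exponents of $u,v$. By (B2), condition (iii) is then Presburger, and so is its negation. □

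## 4 Two Contexts Need No Padding

In this section the class is $\mathrm{SEC}_{p,2}$ and $a,b$ are two different letters. The learner will store its data as long as they fit into a language of rank $1$. After that it searches through the languages of rank $2$ and stores nothing.

Order the languages of rank $2$ first by the total length of their two contexts, then by the length of their base, then with free before commutative, and finally by their index. This is a well-order, written $\prec$. The last part of the next proof reads words as numbers, as is done for one context in [1, Theorem 22].

**Proposition 5.** *If $L\neq L'$ have rank $2$ and $L-L'$ is finite, then $L'\prec L$.*

**Proof.** For all but finitely many $(i,j)\in\mathbb N^2$ there are $i',j'\in\mathbb N$ with

$$\beta+i\pi_0+j\pi_1=\beta'+i'\pi'_0+j'\pi'_1.$$

The pair $(i',j')$ is an affine function of $(i,j)$ with a nonsingular matrix. Taking differences, and letting $i$ or $j$ grow, shows that the entries of this matrix are in $\mathbb N$. Thus $\pi_0+\pi_1=k_0\pi'_0+k_1\pi'_1$ with $k_0,k_1\geq1$, and $L'\prec L$ unless the matrix is a permutation matrix.

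In that case we may assume $\pi_\iota=\pi'_\iota$, $i'=i+c_0$ and $j'=j+c_1$. Taking $i=0$ or $j=0$ gives $c_0,c_1\geq0$. So $L'\prec L$ unless also $\beta=\beta'$.

Suppose then that $\beta=\beta'$. By the sizes of the fibres, it is impossible that $L$ is free and $L'$ commutative. If $L$ is commutative and $L'$ free, then $L'\prec L$. If their types agree, almost all their fibres coincide. Hence, for all large $n$, the multisets

$$\{F(w):|w|=n\}\quad\text{and}\quad\{F'(w):|w|=n\}\tag{4}$$

are equal. We show that they are equal for every $n$, contradicting $L\neq L'$.

Read $x$ as a number $\mathrm{val}(x)$ in base $B=|\Sigma|+1$ with nonzero digits. Then $\mathrm{val}$ is injective, and

$$\mu(x)=\begin{pmatrix}1&\mathrm{val}(x)\\0&B^{|x|}\end{pmatrix}$$

is a morphism. Exchanging the two diagonal entries of such matrices reverses products. Let $A_i(w)$ be $\mu(h_i(w))$, with this exchange if $h_i$ is an antimorphism. Each $A_i$ is a morphism into the upper triangular matrices with positive diagonal, and $\mathrm{val}(F(w))$ is multilinear in $A_1(w),\ldots,A_r(w)$.

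Fix $d\geq1$, and let $A(w)$ be the Kronecker product of $d$ copies of each $A_i(w)$. Then $\mathrm{val}(F(w))^d$ is a linear function of $A(w)$. So $\sum_{|w|=n}\mathrm{val}(F(w))^d$ is a linear function of $(A(0)+A(1))^n$. The matrix $A(0)+A(1)$ is upper triangular with positive diagonal, hence invertible.

The same holds for $F'$. Therefore the difference of the two sums satisfies a linear recurrence with nonzero constant coefficient. It vanishes for large $n$, and running the recurrence backwards shows that it vanishes for all $n$. The multisets (4) thus have the same power sums, and are equal. □

Call a finite set $D$ *flat* if $|D|\geq2$ and $D$ is contained in a language of rank $1$ in the class. This can be decided by inspecting the $\|D\|$-small grammars.

Let $\mathrm{num}(x)$ be the position of $x$ in length-lexicographic order, and put

$$N(D)=2^{2+\sum_{x\in D}2^{\mathrm{num}(x)}}.$$

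The number $N(D)$ determines $D$, grows with $D$ and exceeds $\|D\|$. For flat $D\not\subseteq b^*$ and $N=N(D)$, define the *code*

$$C(D)=b^*\alpha b^*,\qquad\alpha=a\,b^{2N^2}a^{N-1},$$

and call $b$ its *pump letter*. For flat $D\subseteq b^*$, exchange the roles of $a$ and $b$.

Codes have rank $1$ and belong to $\mathrm{SEC}_{1,2}\subseteq\mathrm{SEC}_{p,2}$. A flat set always contains a word which is not a power of its pump letter. Its flat supersets have the same pump letter, because a language of rank $1$ containing two words of $b^*$ is contained in $b^*$.

**Proposition 6.** *Let $D$ be flat with pump letter $b$ and code $b^*\alpha b^*$.*

(a) *If $L\supseteq D$ has rank $1$, then $L\cap\{b,\alpha\}^*\subseteq b^*$. In particular, $L\cap C(D)=\emptyset$.*

(b) *The only languages in the class which properly contain $C(D)$ are $\{b,\alpha\}^*$ and $\{a,b\}^*$.*

*The symmetric statements hold for pump letter $a$.*

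**Proof.** (a) The base and some context of $L$ have length at most $\|D\|<N$. Let $\pi$ be the period of this context. Each $y\in L$ has $\Psi(y)=\beta+t\pi$ for a rational $t\geq0$.

Suppose that $y\in\{b,\alpha\}^*$ uses $\alpha$ exactly $j\geq1$ times. Then $y$ has $jN$ letters $a$ and at least $2jN^2$ letters $b$. The base has fewer than $N$ letters, so $\pi$ counts at least one $a$, and $t\leq jN$. But then $y$ has fewer than $N+jN^2\leq2jN^2$ letters $b$, a contradiction.

(b) Let $L\supseteq C(D)$. One context generates at most one word of each length, so both contexts are used for $C(D)$. In particular $L\subseteq\{a,b\}^*$. All the infinitely many words of $C(D)$ have $N$ letters $a$, so one context, say $0$, inserts only letters $b$.

- Case 1: Context $1$ also inserts only letters $b$. Then all letters $a$ are in the base. For large $i$, a derivation of $b^i\alpha$ uses some context more than $|\alpha|$ times, and that context can insert only before the first $a$. Likewise, some context inserts only after the last $a$. These are the two contexts. Now $\alpha,b\alpha,\alpha b\in L$ gives $L=C(D)$.
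- Case 2: Context $1$ inserts an $a$. It is used equally often in all derivations of words of $C(D)$, hence at least once in each. Take a block $h$ with $h(0)\neq\epsilon$. In a derivation of $b^i\alpha$ with $i$ large, this block is longer than $\alpha$ and so starts inside $b^i$. Thus neither the base nor context $1$ has an $a$ before this block. By considering $\alpha b^i$, neither has an $a$ after it. So $h$ is the unique block containing an $a$, and therefore the unique block with $h(0)\neq\epsilon$.

  Since $\alpha\in L$ starts and ends with $a$, the base and all other blocks are empty. Hence $L=\{h(0),h(1)\}^*$, and $h(1)$ is both a prefix and a suffix of $\alpha$. The factor $ab$ occurs only at the start of $\alpha$, so $h(1)\in\{a,\alpha\}$. Finally, $b\alpha\in L$ gives $h(0)=b$. □

**Theorem 7.** *If $|\Sigma|\geq2$ and $p\in\{1,2,\ldots,*\}$, then $\mathrm{SEC}_{p,2}$ has a one-one learner.*

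**Proof.** List all grammars and omit those equivalent to an earlier one. By Theorem 4, this gives a one-one hypothesis space in which indices can be computed from grammars. By Proposition 3, the sets $Z(L)$ are computable. For $L$ of rank $1$, enlarge $Z(L)$ so that it contains two shortest words of $L$.

A hypothesis $H$ of rank at most $1$ stores a finite set $\mathrm{Mem}(H)$. This set is $D$ if $H=C(D)$ is a code, and $Z(H)$ otherwise. In the second case $X(\mathrm{Mem}(H))=H$.

The learner ignores pauses and answers the first word $y$ with $\{y\}$. It keeps a hypothesis $H$ on every datum in $H$. On a word $y\notin H$ it uses the first applicable case below, where $D'=\mathrm{Mem}(H)\cup\{y\}$.

- Case 1: $H$ has rank $2$. Output the $\prec$-greatest $L\prec H$ with $y\in L$.
- Case 2: $D'$ is not flat. Let $n$ be the maximum of $\|D'\|$ and the length of the base of $H$. Output the $\prec$-greatest language of rank $2$ which contains $y$ and has total context length at most $2n$.
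- Case 3: The class has a least language $L\supseteq D'$ under inclusion, and either $H$ is not a code or $y$ is not a power of its pump letter. Output $L$.
- Case 4: Otherwise, output $C(D')$.

In Cases 1 and 2 the candidates have bases of length at most $|y|$, so they can be listed; if there is none, the learner keeps $H$. In Case 3 it suffices to compare the $\|D'\|$-small grammars, and the output has rank $1$. Hence the update is total recursive.

Fix a text for a language $L_*$ in the class. Singletons are clearly learnt. The *first phase* of the run lasts until Case 2 applies. Call it an *accident* when Case 3 outputs a language which happens to be a code; the learner then stores words which it may never have seen. By induction, $\mathrm{Mem}(H)\subseteq L_*$ in the first phase before the first accident. The code output at that accident is therefore a subset of $L_*$.

**Claim 8.** *If $L_*$ has rank $1$, the learner converges to $L_*$.*

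Before an accident, $D'\subseteq L_*$ is always flat. At an accident the output is $L_*$, since both languages in Proposition 6(b) have rank $2$. The learner never abandons $L_*$, so assume that no accident occurs.

Then all data seen lie in $X(\mathrm{Mem}(H))$. Indeed, updates preserve this property, data ignored by a non-code $H$ lie in $H=X(\mathrm{Mem}(H))$, and by Proposition 6(a) no datum lies in a current code.

Once $Z(L_*)$ has been seen, it follows that $X(\mathrm{Mem}(H))=L_*$. If $H$ is not a code, then $H=L_*$. Otherwise Case 3 outputs $L_*$ at the next word which is not a power of the pump letter. Such a word arrives: $L_*$ contains one, and applying contexts to it gives infinitely many.

**Claim 9.** *If $L_*$ has rank $2$, the first phase ends.*

Suppose not. Once two different words have been seen, $\mathrm{Mem}(H)$ is always flat. Let $m$ be the second smallest length in $\mathrm{Mem}(H)$, counted with multiplicity. This number never increases. That is clear in Case 4, and in Case 3 without an accident it follows from the enlargement of $Z(L)$. At an accident, $D'\subseteq C(D)$ for the new stored set $D$, so all words in $D$ are shorter than all words in $D'$.

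A language of rank $1$ containing $\mathrm{Mem}(H)$ has a base and a context of length at most $m$. Thus the Parikh images of all such languages, throughout the run, lie on finitely many lines. Each further datum lies in one of these languages or in a code. A word in a code is over $\{a,b\}$, and one of its letter counts is a power of two.

So the words in the text of length at most $n$ have only $O(n\log n)$ Parikh vectors. For a language of rank $2$ this number is $\Omega(n^2)$, a contradiction.

**Claim 10.** *If $L_*$ has rank $2$, it is among the candidates when Case 2 first applies.*

Certainly $y\in L_*$. If no accident has occurred, then $D'\subseteq L_*$. As $D'$ is not flat, both contexts of $L_*$ are used for $D'$, and each has length at most $\|D'\|$.

Otherwise, let the first accident output $C(D)=b^*\alpha b^*$; the other pump letter is symmetric. By Proposition 6(b), $L_*$ is $\{a,b\}^*$ or $\{b,\alpha\}^*$. The former has total context length $2\leq2n$.

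For the latter, Proposition 6(a) shows that any datum which keeps a superset of $D$ flat lies in $b^*$. So Case 3 is blocked for the rest of the first phase, and all hypotheses in it are codes of supersets of $D$. Their bases have length at least $|\alpha|$. Thus $2n\geq|\alpha|+1$, which proves the claim.

Finally, let $L_*$ have rank $2$. By Claims 9 and 10, the learner reaches a hypothesis $H\succeq L_*$. If $H\succ L_*$, then $L_*-H$ is infinite by Proposition 5. So Case 1 applies at some later time and gives $H'$ with $L_*\preceq H'\prec H$. Since $\prec$ is a well-order, the learner reaches $L_*$. □

## 5 Two Contexts and the Unary Alphabet

The codes above need two letters. We now show that no other construction works over one letter. The first proposition collects consequences of the observations in [1, Remarks 14 and 15].

**Proposition 11.** *Let $M$ be a one-one learner, not necessarily recursive. Let $L\subset L'$ be members of its class such that $\Delta=L'-L$ is finite and nonempty.*

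(a) *If $\Delta\subseteq\mathrm{ctnt}(\sigma)\subseteq L'$ and $\mathrm{ctnt}(\tau)\subseteq L$, then $M(\sigma)\neq M(\tau)$.*

(b) *If $\Delta\subseteq\mathrm{ctnt}(\sigma)\subseteq L'$, then $M(\sigma)$ is a language not contained in $L$.*

(c) *If $\mathrm{ctnt}(\tau)\subseteq L$ and $M(\tau)$ is a language $H$, then $\Delta\not\subseteq H$.*

**Proof.** (a) Let $T$ be a text for $L$. Then $\sigma\diamond T$ is a text for $L'$ and $\tau\diamond T$ is a text for $L$. If $M(\sigma)=M(\tau)$, the learner has the same limit on both.

(b) The conjecture $?$ is reached on the empty sequence. Each member $H\subseteq L$ of the class is reached on some sequence over $H$. Now apply (a).

(c) The learner converges to $H$ on a text for $H$ in which each word occurs infinitely often. So it keeps $H$ on every word of $H$. If $\Delta\subseteq H$, appending the words of $\Delta$ to $\tau$ would contradict (a). □

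The idea of the next proof is to give quadratically many samples which need different hypotheses, and to show that only linearly many hypotheses are available for them.

**Theorem 12.** *If $|\Sigma|=1$ and $p\in\{1,2,\ldots,*\}$, then $\mathrm{SEC}_{p,2}$ has no one-one learner, recursive or not.*

**Proof.** Identify words with their lengths. The class consists of the sets $n+\langle s,t\rangle$ with $n,s,t\in\mathbb N$, where $\langle s,t\rangle=s\mathbb N+t\mathbb N$. Suppose that $M$ is a one-one learner for it.

Let $e\geq2$ be coprime to $y$. The elements of $\langle e,y\rangle$ have unique representations $jy+ie$ with $0\leq j<e$ and $i\geq0$. Hence

$$\Delta(e,y):=\langle e,y\rangle-\langle e,y+e\rangle=\{jy+ie:0\leq i<j<e\}.$$

In particular, $\Delta(2,y)=\{y\}$ and $\Delta(3,y)=\{y,2y,2y+3\}$. The set $\Delta(5,z)$ consists of $z$ and of numbers which are at least $2z$.

For $1\leq k\leq l\leq2k$, put

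$$y=15k+10,\qquad z=15l+13,\qquad A_{k,l}=\{0,15\}\cup\Delta(3,y)\cup\Delta(5,z).$$

Then $15<y<z\leq2y+3$, and

$$A_{k,l}\subseteq\langle3,y\rangle\cap\langle5,z\rangle.\tag{5}$$

For the first inclusion, note that $z\equiv y\pmod3$ and that $\langle3,y\rangle$ contains all numbers from $2y$ on. For the second, note that $15,y,2y$ are multiples of $5$ and that $2y+3\equiv z\pmod5$.

Let $H_{k,l}$ be the conjecture of $M$ after reading $A_{k,l}$ in increasing order.

*These conjectures are pairwise different.* If $k<k'$, then (5) gives $A_{k',l'}\subseteq\langle3,y+3\rangle$. So Proposition 11(a) applies to $\langle3,y+3\rangle\subset\langle3,y\rangle$. If $l<l'$, it applies in the same way to $\langle5,z+5\rangle\subset\langle5,z\rangle$.

*Each $H=H_{k,l}$ equals $\langle15,v\rangle$ for some $v<2y+6$.* We apply Proposition 11 four times, using that $15$ is the least odd element of $A_{k,l}$.

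- Part (b), for $1+\mathbb N\subset\mathbb N$, shows that $H$ is a language containing $0$. So $H=\langle s,t\rangle$ for some $s,t$.
- Part (c), for $\langle2,w+2\rangle\subset\langle2,w\rangle$, shows that $H$ contains no odd $w<15$.
- Part (b), for $\langle2,17\rangle\subset\langle2,15\rangle$, shows that $H$ contains an odd number below $17$. Thus $15$ is its least odd element and must be one of $s,t$. Write $H=\langle15,v\rangle$.
- Part (b), for $\langle3,y+3\rangle\subset\langle3,y\rangle$, shows that $v\notin\langle3,y+3\rangle$. Hence $v<2y+6$.

There are $\sum_{k=1}^{60}(k+1)=1890$ pairs $(k,l)$ with $k\leq60$. For all of them $v<1826$, so at most $1826$ conjectures are available. This is a contradiction. □

Together with [1, Theorems 16 and 21, Corollary 18, Remark 23], this completes the unary case: $\mathrm{SEC}_{p,q}$ has a one-one learner exactly when $q=1$.

## 6 Classes with Three Contexts

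In this section the class is $\mathrm{SEC}_{p,3}$ with $p\in\{2,3,\ldots,*\}$, and $\Sigma$ is an ordered alphabet with at least eight letters. A word is *sorted* if its letters occur in non-decreasing order. Each Parikh vector belongs to exactly one sorted word.

For a letter $a$, let $b_1<d_1<c<d_2<b_2<d_3<b_3$ be the first seven letters other than $a$, and put

$$C(a,N)=b_1^*\,d_1c^Nd_2\,b_2^*\,d_3\,b_3^*.$$

This language is in $\mathrm{SEC}_{2,3}$, with base $(d_1c^Nd_2,d_3)$. For $L$ in the class, let $E(L)$ be the union of all $C(a,N)$ such that $a$ occurs in a word of $L$ and $N$ is a power of two exceeding the length of the base of $L$. Put $L^\circ=L-E(L)$.

All words in $E(L)$ are sorted. The base of $L$ lies in $L^\circ$, and so does every word of $L$ which contains all letters occurring in $L$. Consequently,

$$L^\circ\subseteq L'\ \Longrightarrow\ E(L)\subseteq E(L').\tag{6}$$

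**Proposition 13.** *If $H=C(a,N)$ and $H^\circ\subseteq L$ for some $L$ in the class, then $L=H$.*

**Proof.** Whatever letter is omitted, $c$ is the third or fourth letter of $\Sigma$, and neither of these two letters is a $b_i$. Their counts in words of $H$ are therefore at most the length of the base. So $H^\circ=H$.

Pumping $b_i$ alone shows that $L$ has a context inserting only $b_i$, for each $i$. These are its three contexts. It follows that its base is $d_1c^Nd_2d_3$. The words with a single $b_i$ show that each context inserts one letter, at the same place as in $H$. □

The next proposition says that the words of $E(L)$ can be lost without harm.

**Proposition 14.** *If $L^\circ\subseteq L'$ and $(L')^\circ\subseteq L$, then $L=L'$.*

**Proof.** The two languages have the same base, with Parikh vector $\beta$, and the same letters. They agree outside $E=E(L)=E(L')$. In particular, corresponding fibres differ at most in their sorted word. We also use the following fact.

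$(*)$ For each vector $s\in\mathbb N^\Sigma$ there is $n\geq1$ such that $E$ has no word with Parikh vector $\beta+ns$ or $\beta+(n+1)s$.

Indeed, each word in $E$ has a letter count which is a power of two exceeding the length of the base. For $\beta+ns$ this happens only for a set of $n$ of density zero.

Suppose that $x\in L-L'$; the other direction is symmetric. Then $x\in C(a,N)$ for a letter $a$ occurring in $L$, and $x$ is not the base. Let $K$ and $K'$ consist of the words without $a$ in $L$ and $L'$. The base contains no $a$, so each grammar has a context containing $a$. Deleting those contexts gives grammars $F,F'$ for $K,K'$ with at most two contexts each.

Let $S,S'$ be the monoids generated by the periods of $K,K'$. By $(*)$, each $s\in S$ has $ns,(n+1)s\in S'$ for some $n\geq1$, and conversely. So $S$ and $S'$ generate the same group and the same cone.

If the rank is $2$, each monoid is the intersection of this group and this cone. Then $K,K'$ have the same periods. Their fibres differ in size by at most one, so their types agree, and hence their fibres have equal sizes. This is impossible for the fibre of $x$.

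So the rank is $1$. Let $g\in\mathbb N^\Sigma$ generate the group, and say that a word with Parikh vector $\beta+ng$ has *level* $n$.

We claim that $S\subseteq S'$. If $K'$ has one context, then $S'=\mathbb Ng$. Otherwise $L'$ has exactly one context containing $a$, with period $\pi$. By $(*)$, we have $\beta+n\pi\in\Psi(L)$ for some $n\geq1$. For nonzero $s\in S$, the language $L$ therefore has a word with Parikh vector $\beta+n\pi+s$. This word contains all letters of $L'$, so it is outside $E$ and belongs to $L'$. Counting the letter $a$ shows that its derivation in $L'$ uses that context exactly $n$ times. Hence $s\in S'$.

Thus $K'$ contains a word $x'$ at the level $k$ of $x$. As $x'\neq x$, it is not sorted.

**Case 1:** $g$ counts none of $d_1,d_2,d_3$. These letters are then in the base and divide each word into four zones. Call a context *tidy* if it inserts $b_1,c,b_2,b_3$ only into the first, second, third and fourth zone, respectively. A derivation gives a sorted word iff it uses only tidy contexts.

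Since $x'$ is not sorted, $K'$ has at most one tidy context. So the levels of its sorted words are the multiples of a single number. If $x=F(w)$, all words $F(w^n)$ are sorted. By $(*)$, $K'$ contains sorted words of levels $nk$ and $(n+1)k$ for some $n$. Hence it contains a sorted word of level $k$. That word is $x$, a contradiction.

**Case 2:** $g$ counts some $d_i$. This letter occurs once in $x$, so $k=1$. As $x'\notin E$, we have $x'\in K$. Thus $K$ has two contexts of level $1$, with $x=F(0)$ and $x'=F(1)$. Moreover, $x'$ is the only word of level $1$ in $K'$.

We first show that every context of $K'$ has level $1$. Otherwise $K'$ has one context of level $1$ and one of level at least $2$. Its number of words of level $n$ is then $O(1.7^n)$, by the Fibonacci recurrence. A free $K$ would have at least $2^n/(n+1)$ such words, so $K$ is commutative. Both languages now have polynomial growth. Hence $K'$ is commutative too, with at most $n/2+1$ words of level $n$.

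On the other hand, write

$$F(0^i1^j)=t_0\rho_1^{f_1(i,j)}t_1\cdots\rho_m^{f_m(i,j)}t_m,$$

with primitive words $\rho_l$, nonzero linear forms $f_l$ over $\mathbb N$, and $m$ minimal. If $\rho_l^\omega=t_l\rho_{l+1}^\omega$, then $\rho_lt_l=t_l\rho_{l+1}$, and two powers could be merged. So these infinite words differ at a fixed position. When $i,j$ exceed a constant, one can therefore read off the exponents from the word, from left to right. Since $F(0)\neq F(1)$, some $f_l$ has two different coefficients. Hence $K$ has $n-O(1)$ words of level $n$. This is impossible, since the levels of $K$ and $K'$ differ by at most one word.

Therefore $F'(\iota)=x'$ for every context $\iota$ of $K'$. By $(*)$, we have $F(0^n)=F'(w)$ for some $n\geq1$ and nonempty $w$.

Erase all letters except $d_i$ and one other letter of $x$. The first remaining letter of a derived word comes from the base or from one application of a context. It is still first when only the base and that application are kept; if it comes from the base, any application will do. The same holds for the last letter. Applied to $F(0^n)=F'(w)$, this shows that the projections of $x$ and $x'$ have the same first letter and the same last letter.

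Each $d_i$ occurs exactly once in $x$ and in $x'$. So every letter lies on the same side of each $d_i$ in $x'$ as in $x$. Thus $x'$ is sorted, a contradiction. □

**Theorem 15.** *If $|\Sigma|\geq8$ and $p\in\{2,3,\ldots,*\}$, then $\mathrm{SEC}_{p,3}$ has a one-one learner whose update function is recursive in the halting problem.*

**Proof.** A one-one hypothesis space is obtained by listing each grammar once it has been found to differ from all grammars preceding it in a fixed enumeration. The oracle decides $L=L'$ and $L^\circ\subseteq L'$. It therefore suffices to compute $Z(L^\circ)$ and, by inspecting the $\|D\|$-small grammars, to decide $L^\circ\subseteq X(D)$.

For finite $D$ with $|D|\geq2$, the *code* of $D$ is now $C(a,N(D))$, where $a$ is the least letter occurring in $D$. Let $\mathrm{Mem}(H)=D$ if $H$ is this code, and let $\mathrm{Mem}(H)=Z(H^\circ)$ if $H$ is not a code.

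The learner answers the first word $y$ with $\{y\}$, and ignores pauses and words in its hypothesis $H$. On $y\notin H$, it forms $D'=\mathrm{Mem}(H)\cup\{y\}$.

- Case 1: Some $\|D'\|$-small grammar generates a language $L$ with $D'\subseteq L$ and $L^\circ\subseteq X(D')$. Output the first such $L$.
- Case 2: Otherwise, output the code of $D'$.

Let $L_*$ be an infinite target. We claim that, until $L_*$ is output, $\mathrm{Mem}(H)\subseteq L_*$, and that both $H$ and all data seen are contained in

$$X(\mathrm{Mem}(H))\cup E(L_*).$$

This holds after the first word, and ignored data preserve it. Case 2 preserves it because the code of $D'\subseteq L_*$ is a subset of $E(L_*)$. In Case 1 we have $L^\circ\subseteq L_*$. If $L$ is a code, then $L=L_*$ by Proposition 13. Otherwise $Z(L^\circ)\subseteq L_*$, and (6) gives

$$X(D')\subseteq L\subseteq X(Z(L^\circ))\cup E(L_*).$$

This proves the claim.

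Suppose that $Z(L_*^\circ)$ has been seen and $L_*$ has not been output earlier. By the claim, $Z(L_*^\circ)\subseteq X(\mathrm{Mem}(H))$, and so $L_*^\circ\subseteq X(\mathrm{Mem}(H))$. If $H$ is not a code, then $L_*^\circ\subseteq H$ and $H^\circ\subseteq L_*$. Thus $H=L_*$ by Proposition 14.

If $H$ is a code, it came from Case 2 and lies in $E(L_*)$. As $L_*^\circ$ is infinite, a further update occurs. Delete from a grammar for $L_*$ the contexts not used for $D'$. The resulting $\|D'\|$-small grammar generates $L_*^\circ$, and hence exactly $L_*$, by Proposition 14. So Case 1 applies, and by the same proposition its output is $L_*$. The learner keeps this hypothesis. □

Finally, consider the regular subclass $\mathrm R_{p,q}$ from [1, Section 7]. It consists of the languages $x_1Y_1^*\cdots x_pY_p^*$ with $|Y_1|+\cdots+|Y_p|\leq q$. That paper gives a one-one learner for $\mathrm R_{3,2}$ over at least three letters, and lists $\mathrm R_{2,2}$, $\mathrm R_{p,3}$ and unary $\mathrm R_{p,2}$ among its open cases.

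**Corollary 16.** *For $p\geq2$, the class $\mathrm R_{p,2}$ has a one-one learner iff $|\Sigma|\geq2$. For $p\geq3$ and $|\Sigma|\geq8$, the class $\mathrm R_{p,3}$ has a one-one learner which needs no oracle.*

**Proof.** These classes contain the singletons and the respective codes, and their grammars are closed under deleting contexts. So the proofs of Theorems 7 and 15 apply, with all searches restricted to the subclass. Over one letter, $\mathrm R_{p,2}=\mathrm{SEC}_{1,2}$ and Theorem 12 applies.

For regular languages, equality is decidable. Furthermore, $L^\circ\subseteq L'$ holds iff the regular set $L-L'$ has only sorted words and $\Psi(L-L')\subseteq\Psi(E(L))$. The latter is a sentence of Presburger arithmetic with a predicate for the powers of two, and this theory is decidable [3, 4]. □

## 7 Conclusion

We determined when languages with two contexts can be iteratively learnt without padding: for every dimension, this is possible exactly over the non-unary alphabets. For $p\geq2$ and at least eight letters, we also gave a one-one learner for three contexts which uses a halting oracle. The negative proof for $q\geq4$ in [1] does not use that the learner is recursive. Hence, for these dimensions and alphabets, a one-one learner with an arbitrary update function exists exactly when $q\leq3$.

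It remains open whether $\mathrm{SEC}_{p,3}$ has a recursive one-one learner over a non-unary alphabet. For $p=1$, and for alphabets with two to seven letters, this is open even with an oracle. It is also open whether two contexts can be learnt without padding in polynomial update time.

## References

1. Leonor Becerra-Bonache, John Case, Sanjay Jain and Frank Stephan. Iterative learning of simple external contextual languages. *Theoretical Computer Science*, 411:2741–2756, 2010. Conference version in ALT 2008.
2. Leonor Becerra-Bonache and Takashi Yokomori. Learning mild context-sensitiveness: toward understanding children's language learning. ICGI 2004. Springer LNCS, 3264:53–64, 2004.
3. Véronique Bruyère, Georges Hansel, Christian Michaux and Roger Villemaire. Logic and $p$-recognizable sets of integers. *Bulletin of the Belgian Mathematical Society*, 1:191–238, 1994.
4. J. Richard Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 6:66–92, 1960.
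5. Seymour Ginsburg and Edwin H. Spanier. Bounded regular sets. *Proceedings of the American Mathematical Society*, 17:1043–1049, 1966.
6. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
7. Sanjay Jain, Samuel E. Moelius III and Sandra Zilles. Learning without coding. *Theoretical Computer Science*, 473:124–148, 2013.
8. Sanjay Jain and Frank Stephan. Learning in Friedberg numberings. *Information and Computation*, 206:776–790, 2008.
9. Felix Klaedtke and Harald Rueß. Monadic second-order logics with cardinalities. ICALP 2003. Springer LNCS, 2719:681–696, 2003.
10. Jon Kleinberg, Anay Mehrotra, Amin Saberi and Grigoris Velegkas. On language generation in the limit with bounded memory. arXiv:2605.30324, 2026.
11. Manfred Kudlek, Carlos Martín-Vide, Alexandru Mateescu and Victor Mitrana. Contexts and the concept of mild context-sensitivity. *Linguistics and Philosophy*, 26:703–725, 2003.
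12. Steffen Lange and Thomas Zeugmann. Incremental learning from positive data. *Journal of Computer and System Sciences*, 53:88–103, 1996.
13. M. Lothaire. *Combinatorics on Words.* Addison-Wesley, 1983.
14. Rohit J. Parikh. On context-free languages. *Journal of the ACM*, 13:570–581, 1966.
15. Takeshi Shinohara. Rich classes inferable from positive data: length-bounded elementary formal systems. *Information and Computation*, 108:175–186, 1994.
16. Andrew Szilard, Sheng Yu, Kaizhong Zhang and Jeffrey Shallit. Characterizing regular languages with polynomial densities. MFCS 1992. Springer LNCS, 629:494–503, 1992.
17. Rolf Wiehagen. Limes-Erkennung rekursiver Funktionen durch spezielle Strategien. *Elektronische Informationsverarbeitung und Kybernetik*, 12:93–99, 1976.
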